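# The Exact Critical Exponent for Vanishing Resolvent Parameters in Modified Hybrid Steepest-Descent Methods in $L^p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wen proposed three methods for finding a solution of a general system of variational inequalities that is also a zero of an $m$-accretive operator. They keep the resolvent parameters $r_n$ away from zero. We ask how fast $r_n$ may vanish relative to the viscosity weights $\beta_n$. In every real $L^p$ space of dimension at least two, $2<p<\infty$, the critical exponent is
$$\sigma_p=\frac{p(1+M_p^2)}{1+pM_p^2},\qquad M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$
Under their hypotheses on the operators and the usual conditions on the other parameters, $\beta_n=o(\min\{1,r_n\}^\sigma)$ guarantees strong convergence to a solution if $\sigma>\sigma_p$. Explicit examples show that it does not if $\sigma<\sigma_p$. The case $\sigma=\sigma_p$ is not decided. In particular, $\sigma_4=\sigma_6=3$, and $\sigma_p\to2$ as $p\to\infty$. In the Day–James plane $\ell_p$-$\ell_2$ the critical exponent is instead $p$. Finally, whenever $r_n\to0$, the methods fail for some problem in some uniformly convex and 2-uniformly smooth plane.

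## 1. Introduction

Throughout, $X$ is a smooth real Banach space with normalized duality mapping $J$, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space is 2-uniformly smooth if, for some constant $\kappa$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2\kappa^2\|y\|^2,\qquad\forall x,y\in X.$$
This holds whenever $J$ is Lipschitz continuous.

An operator $A\subset X\times X$ is accretive if $\langle y-y',J(x-x')\rangle\ge0$ for $y\in Ax$ and $y'\in Ax'$. It is $m$-accretive if, in addition, $I+rA$ is onto for every $r>0$. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive, with fixed point set $A^{-1}(0)$. A mapping $B$ is called

(i) $\delta$-strongly accretive if $\langle Bx-By,J(x-y)\rangle\ge\delta\|x-y\|^2$;

(ii) $\alpha$-inverse strongly accretive if $\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2$;

(iii) $\lambda$-strictly pseudocontractive if $I-B$ is $\lambda$-inverse strongly accretive.

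Ceng and Wen [1] worked under the following hypothesis.

**(H)** $X$ is uniformly convex and 2-uniformly smooth. The operator $A$ is $m$-accretive, $C=\overline{D(A)}$ is convex, and $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$. For $i=1,2$, $B_i:C\to X$ is $\hat\alpha_i$-inverse strongly accretive and $0<\mu_i<\hat\alpha_i/\kappa^2$. The mapping $f:X\to C$ is a contraction with coefficient $\rho$. The mapping $F:X\to X$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. Finally,
$$\Delta:=A^{-1}(0)\cap\operatorname{Fix}(G)\ne\emptyset,\qquad G:=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).$$

The fixed points of $G$ are the first components of the solutions $(x,y)\in C\times C$ of the general system of variational inequalities
$$\langle\mu_1B_1y+x-y,J(z-x)\rangle\ge0,\qquad\langle\mu_2B_2x+y-x,J(z-y)\rangle\ge0,\qquad\forall z\in C.$$
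The point to be computed is the unique $x^*\in\Delta$ such that
$$\langle f(x^*)-x^*,J(z-x^*)\rangle\le0,\qquad\forall z\in\Delta.\tag{1}$$
With $T_n=GJ_{r_n}$ and $y_n=\alpha_nx_n+(1-\alpha_n)T_nx_n$, the implicit scheme and the two explicit schemes of [1] read
$$x_n=\beta_nf(x_n)+(1-\beta_n)(I-\lambda_nF)T_nx_n,\tag{2}$$
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(I-\lambda_nF)T_ny_n,\tag{3}$$
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(I-\lambda_nF)y_n.\tag{4}$$
In (3) and (4), $x_0\in X$ is arbitrary. Our standing conditions on the parameters are as follows.

**(C)** $r_n>0$; $\beta_n\in(0,1]$, $\beta_n\to0$, and $\sum\beta_n=\infty$; $\lambda_n\in[0,1]$ and $\lambda_n/\beta_n\to0$; $\alpha_n\in[\underline\alpha,\overline\alpha]\subset(0,1)$.

**Theorem CW** (see [1, Theorems 16, 18, and 20]). *Assume (H) and (C). Scheme (2) converges strongly to $x^*$ when $r_n$ is constant. So do (3) and (4) when $\inf r_n>0$ and all the parameter sequences have bounded variation.*

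For the Halpern-type proximal point algorithm in uniformly convex spaces with uniformly Gâteaux differentiable norm, Aoyama and Toyoda [2] removed the bounded variation conditions and kept $\inf r_n>0$; see also [3]. Very recently, Sulaver [4] allowed $r_n\to0$ in a composite scheme in Hilbert space.

**Theorem S** (see [4, Theorem 3.1 and Example 5.2]). *In a Hilbert space, let $J_r$ be the resolvents of a monotone equilibrium problem satisfying the standard assumptions. Let $T$ be strongly quasi-nonexpansive, with $I-T$ demiclosed at zero, and suppose that some equilibrium is fixed by $T$. If $f$ is a contraction, $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and $\beta_n/r_n^2\to0$, then*
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)TJ_{r_n}x_n$$
*converges strongly to a common solution. The exponent $2$ cannot be lowered.*

Call $\sigma>0$ *admissible* for $X$ if (2), (3), and (4) converge strongly to $x^*$ whenever (H) and (C) hold and
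$$\beta_n=o(\min\{1,r_n\}^{\sigma}).\tag{5}$$
The *critical exponent* of $X$ is the infimum of the admissible exponents. In $L^p$, $p>2$, the modulus of convexity shows that $p$ is admissible, while the modulus of smoothness might suggest the value $2$. We prove that, in every dimension greater than one, the critical exponent is
$$\sigma_p=\frac{p(1+M_p^2)}{1+pM_p^2},\qquad M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.\tag{6}$$
The number $M_p$ is the numerical radius of the rotation through a right angle in the real plane $\ell_p^2$. It is known from the study of the numerical index [5, 6].

The lower bound comes from an explicit nonlinear operator in the plane. For the upper bound, we sum the accretivity inequality over the edges of a weighted graph, after extending elements of $L^p$ pointwise to $p$-harmonic functions on that graph. We also show that the power types of the two moduli do not determine the critical exponent.

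## 2. Preliminaries

The first lemma collects known facts, stated in [1, Lemmas 6, 10, 12, and 14 and Proposition 13]. The convergence in (iv) is due to Xu [7].

**Lemma 1.** (i) *A retraction $\Pi$ of $X$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle x-\Pi x,J(z-\Pi x)\rangle\le0$ for all $x\in X$ and $z\in C$. In that case $\|\Pi x-\Pi y\|^2\le\langle x-y,J(\Pi x-\Pi y)\rangle$.*

*Under (H), the following also hold.*

(ii) $\|(I-\mu_iB_i)x-(I-\mu_iB_i)y\|^2\le\|x-y\|^2-2\mu_i(\hat\alpha_i-\kappa^2\mu_i)\|B_ix-B_iy\|^2$.

(iii) *$F$ is Lipschitz continuous, and $I-tF$ is nonexpansive for $0\le t\le1$.*

(iv) *The nonexpansive self-mapping $W=(J_1+G)/2$ of $C$ has fixed point set $\Delta$. The points $w_t=tf(w_t)+(1-t)Ww_t$ converge strongly to $x^*$ as $t\downarrow0$.*

The next two lemmas are standard. The second part of Lemma 2 is the strong nonexpansiveness argument of Bruck and Reich [8].

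**Lemma 2.** *Assume (H). Then*
$$\|z-J_1z\|\le(2+1/r)\|z-J_rz\|,\qquad\forall z\in X,\ r>0.\tag{7}$$
*Moreover, let $S_n=G$ for all $n$, or $S_n=J_{r_n}$ for all $n$. If $\{z_n\}$ is bounded and $\|z_n-x^*\|-\|S_nz_n-x^*\|\to0$, then $z_n-S_nz_n\to0$.*

*Proof.* The point $w=J_rz$ satisfies $w=J_1(w+(z-w)/r)$. Hence $\|w-J_1w\|\le\|z-w\|/r$, which gives (7).

If $\langle u-v,Jv\rangle\ge0$, then $\|v\|\le\|(u+v)/2\|\le\|u\|$. For bounded sequences of such pairs, uniform convexity shows that $\|u_n\|-\|v_n\|\to0$ implies $u_n-v_n\to0$. This applies when $u$ is the difference of two points and $v$ is the difference of their images under $J_r$ or $\Pi_C$. Lemma 1(ii) gives the same implication for $I-\mu_iB_i$. For $G$, apply it to the four factors in turn. ∎

Put $\Lambda(z)=\langle f(x^*)-x^*,J(z-x^*)\rangle$. This function is uniformly continuous on bounded sets.

**Lemma 3.** *Assume (H). If $\{z_n\}\subset C$ is bounded, $z_n-J_1z_n\to0$, and $z_n-Gz_n\to0$, then $\limsup\Lambda(z_n)\le0$.*

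*Proof.* Since $I-W$ is accretive,
$$\frac t{1-t}\langle f(w_t)-w_t,J(z_n-w_t)\rangle=\langle(I-W)w_t,J(z_n-w_t)\rangle\le\|z_n-Wz_n\|\,\|z_n-w_t\|.$$
Thus $\limsup_n\langle f(w_t)-w_t,J(z_n-w_t)\rangle\le0$ for each $t$. Now let $t\downarrow0$, using Lemma 1(iv) and the uniform continuity of $J$ on bounded sets. ∎

From now on, $2<p<\infty$, $\varphi(t)=|t|^{p-2}t$, and $M=M_p$. The measure underlying $L^p$ is arbitrary. In $L^p$, $Jx$ is a positive multiple of $\varphi(x)$. For $1<\sigma<p$ we put
$$\theta=\frac p\sigma-1>0,\qquad\nu=p-\frac p\sigma>0,\qquad\text{so that }\theta+\nu=p-1.\tag{8}$$

**Lemma 4.** (i) *One has $2<\sigma_p<p$, and $\sigma_p\to2$ as $p\to\infty$. Also, $\theta/\nu<M^2$ if $\sigma>\sigma_p$, and $\theta/\nu>M^2$ if $\sigma<\sigma_p$.*

(ii) *There is $c_p>0$ such that, for all real $a,b$, with $h=a-b$ and $Q=h^2(|a|+|h|)^{p-2}$,*
$$|b\varphi(a)-a\varphi(b)|\le M(|a|^p+|b|^p),\tag{9}$$
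$$2^{2-p}|h|^p\le(\varphi(a)-\varphi(b))h\le(p-1)Q,\tag{10}$$
$$|a|^p-|b|^p\ge p\varphi(b)h+c_pQ.\tag{11}$$

*Proof.* The substitution $t=e^{-2y/p}$ gives
$$M=\max_{y\ge0}\frac{\sinh((1-2/p)y)}{\cosh y}.\tag{12}$$
Hence $0<M\le1-2/p$, and $M\to1$ as $p\to\infty$. The inequality $\sigma_p>2$ is equivalent to $M^2<1-2/p$. The ratio $\theta/\nu=(p-\sigma)/(p(\sigma-1))$ decreases in $\sigma$ and equals $M^2$ at $\sigma_p$. This proves (i).

Inequality (9) is the definition of $M$ in homogeneous form, and (10) is standard. For (11), Taylor's formula gives the remainder $p(p-1)h^2\int_0^1(1-t)|b+th|^{p-2}dt$. The integral is continuous in $(b,h)$, homogeneous of degree $p-2$, and positive away from the origin. ∎

## 3. Main Results

We first construct the graph used for the upper bound. Fix $\sigma\in(\sigma_p,p)$ and $\varepsilon\in(0,1)$, and define $\theta,\nu$ by (8). Through the proof of Theorem 7, the letter $K$ and the constants in $O(\cdot)$ denote positive numbers depending only on $p,\sigma,\varepsilon$.

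Let $\tau\in(0,1)$ attain the maximum in (6). By Lemma 4(i), we can choose $L$ with $\theta/M<L<\nu M$. Put
$$z_1=-L\tau,\qquad z_2=L/\tau,\qquad\pi_1=\frac1{1+\tau^p},\qquad\pi_2=\frac{\tau^p}{1+\tau^p}.$$
Then
$$\sum\pi_iz_i=-LM,\qquad\sum\pi_i\varphi(z_i)=L^{p-1}M,\qquad\sum\pi_i|z_i|^p=L^p.$$
Fix $\eta>0$ so small that, with $\zeta_i=\eta z_i$,
$$1-e^{\theta\eta}\sum\pi_ie^{\zeta_i}>0,\qquad\sum\pi_i\varphi(z_i)(1-e^{\zeta_i-\nu\eta})>0.\tag{13}$$
This is possible because both expressions vanish at $\eta=0$, where their derivatives are $LM-\theta>0$ and $L^{p-1}(\nu M-L)>0$.

Next put $\omega_i=\varphi(1-e^{-\gamma\zeta_i})$ and $\gamma'=1+\gamma(p-1)$. As $\gamma\downarrow0$, we have $\omega_i/(\gamma\eta)^{p-1}\to\varphi(z_i)$. So we may fix $\gamma>0$ such that
$$\sum\pi_i\omega_i>0,\qquad\sum\pi_i\omega_i(1-e^{\gamma'\zeta_i-\nu\eta})>0.\tag{14}$$

Let $N\ge1$ be an integer and put $t_k=e^{-\eta k}$. For $0\le k\le N$, *layer $k$* consists of the points $(k,\xi)$ with $\xi\in k\zeta_1+(\zeta_2-\zeta_1)\mathbb Z$. For $k<N$ and $i=1,2$, join
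$$(k,\xi)\ \text{ to }\ (k+1,\xi+\zeta_i)\quad\text{by an edge of weight }\pi_it_k^{-\nu}e^{-\xi},$$
provided that at least one of the two points has positive second coordinate. Discard isolated points. Then $\xi$ is bounded below on the vertex set, independently of $N$. Summing a geometric series shows that
$$\text{the edges between layers $k$ and $k+1$ have total weight at most }Kt_k^{-\nu}.\tag{15}$$
Set
$$V_0=\{(k,\xi):\xi\le0\},\qquad V_1=\{(N,\xi):\xi>0\}.$$
Also fix, independently of $N$, a vertex $v^*=(0,\xi^*)$ with $e^{-\gamma\xi^*}\le\varepsilon/2$.

Denote the weights by $c_{vv'}$. For bounded real functions $u,w$ on the vertices, define
$$\mathcal Lu(v)=\sum_{v'}c_{vv'}\varphi(u(v)-u(v')),$$
$$\mathcal E(u,w)=\sum_{\{v,v'\}}c_{vv'}\varphi(u(v)-u(v'))(w(v)-w(v'))=\sum_v\mathcal Lu(v)\,w(v),\tag{16}$$
and $\mathcal E(u)=\mathcal E(u,u)$. These series converge absolutely by (15).

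**Lemma 5.** *Let $D$ be a set of vertices containing $V_0\cup V_1$.*

(i) *If $u,w$ are bounded, $u\le w$ on $D$, and $\mathcal Lu\le\mathcal Lw$ off $D$, then $u\le w$ everywhere.*

(ii) *Each bounded function on $D$ has a unique bounded extension $u$ with $\mathcal Lu=0$ off $D$. It minimizes $\mathcal E$ among bounded extensions.*

(iii) *The bounded functions $\overline u(k,\xi)=t_k$ and $\underline u(k,\xi)=1-e^{-\gamma\xi}$ satisfy $\mathcal L\underline u\le0\le\mathcal L\overline u$ off $V_0\cup V_1$.*

*Proof.* (i) Put $\psi=(u-w)^+$. The last expression in (16) gives $\mathcal E(u,\psi)-\mathcal E(w,\psi)\le0$. Each edge contributes a nonnegative amount to this difference, and a positive amount if $\psi$ takes different values at its ends. Thus $\psi$ is constant along edges. Every vertex is connected to $D$, so $\psi=0$.

(ii) Choose a compact interval containing the prescribed values. The extensions with values in this interval form a compact set in the product topology, on which $\mathcal E$ is continuous. Since truncation does not increase $\mathcal E$, a minimizer on this set minimizes among all bounded extensions. Varying one value gives $\mathcal Lu=0$ off $D$. Uniqueness follows from (i).

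(iii) Let $\xi>0$ and $0<k<N$. The neighbors of $(k,\xi)$ are $(k+1,\xi+\zeta_i)$ and $(k-1,\xi-\zeta_i)$. Therefore
$$\mathcal L\overline u(k,\xi)=e^{-\xi}t_k^\theta(1-e^{-\eta})^{p-1}\Big(1-e^{\theta\eta}\sum\pi_ie^{\zeta_i}\Big),$$
$$\mathcal L\underline u(k,\xi)=-t_k^{-\nu}e^{-\gamma'\xi}\sum\pi_i\omega_i\big(1-e^{\gamma'\zeta_i-\nu\eta}\big).$$
For $k=0$, the last parenthesis in each formula is replaced by $1$. The signs follow from (13) and (14). ∎

Let $U$ be the extension in Lemma 5(ii) with values $0$ on $V_0$ and $1$ on $V_1$. Put $\vartheta=U(v^*)$ and $E=\mathcal E(U)$. By comparison, $\max\{0,\underline u\}\le U\le1$. Hence
$$1-\varepsilon/2\le\vartheta\le1,\qquad0\le E\le Kt_N^{-\nu}.\tag{17}$$

For real $a,b$, let $u_{a,b}$ be the extension with values $0$ on $V_0$, $a$ on $V_1$, and $b$ at $v^*$. By comparison, $|u_{a,b}|\le\max\{|a|,|b|\}$, and each value $u_{a,b}(v)$ is Lipschitz continuous in $(a,b)$. Define
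$$\Phi(a,b)=\sum_{v\in V_1}\mathcal Lu_{a,b}(v),\qquad\Psi(a,b)=\mathcal Lu_{a,b}(v^*).$$

**Lemma 6.** *For all real $a,b$, with $R=\max\{|a|,|b|\}$,*
$$(b-\vartheta a)\Psi(a,b)\ge K^{-1}|b-\vartheta a|^p,\tag{18}$$
$$|\Phi(a,b)-E\varphi(a)|\le K\big(|a|^\theta R^\nu+t_N^\theta R^{p-1}\big).\tag{19}$$

*Proof.* Write $u=u_{a,b}$. The function $w=u-aU$ vanishes on $V_0\cup V_1$. By (16) and (10),
$$(b-\vartheta a)\Psi(a,b)=\mathcal E(u,w)-\mathcal E(aU,w)\ge2^{2-p}\mathcal E(w).$$
The path $(0,\xi^*),(1,\xi^*+\zeta_1),(0,\xi^*+\zeta_1-\zeta_2),\dots$ reaches $V_0$, and its length and weights do not depend on $N$. Along it, $w$ passes from $b-\vartheta a$ to $0$. This proves (18).

Both sides of (19) are positively homogeneous of degree $p-1$, so assume $R=1$. Comparing $\pm u$ with $|a|+\overline u$ gives
$$|u|\le|a|+t_k\quad\text{on layer }k.\tag{20}$$
If $|a|\le t_N$, then $u=O(t_N)$ on the last two layers. By (15) and (17), both $\Phi(a,b)$ and $E\varphi(a)$ are $O(t_N^{p-1-\nu})=O(t_N^\theta)$, as required.

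Otherwise, choose $0\le k<N$ with $t_{k+1}<|a|\le t_k$. Let $\mathcal E_k$ denote the part of the energy coming from edges with both ends in layers $k+1,\dots,N$. Define
$$u^\flat=\begin{cases}0&\text{on layers }0,\dots,k,\\u&\text{on the other layers,}\end{cases}\qquad u^\sharp=\begin{cases}u&\text{on layers }0,\dots,k,\\aU&\text{on the other layers.}\end{cases}$$
By (20), the functions $u,u^\flat,u^\sharp$ are $O(|a|)$ on layers $k$ and $k+1$. In each sum below, the edges between these two layers therefore contribute $O(|a|^{p-\nu})=O(|a|^{\theta+1})$.

First, (16) gives
$$a\Phi(a,b)=\mathcal E(u,u^\flat)=\mathcal E_k(u)+O(|a|^{\theta+1}).$$
Second, $u^\flat$ agrees with $aU$ on $V_0\cup V_1$. The minimality of $aU$ gives
$$E|a|^p\le\mathcal E(u^\flat)=\mathcal E_k(u)+O(|a|^{\theta+1}).$$
Third, $u^\sharp$ agrees with $u$ on $V_0\cup V_1\cup\{v^*\}$, so $\mathcal E(u)\le\mathcal E(u^\sharp)$. Cancelling the common edges within layers $0,\dots,k$ gives
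$$\mathcal E_k(u)\le\mathcal E_k(aU)+O(|a|^{\theta+1})\le E|a|^p+O(|a|^{\theta+1}).$$
Together, these show that $a\Phi(a,b)=E|a|^p+O(|a|^{\theta+1})$. Division by $a$ proves (19). ∎

**Theorem 7.** *Let $2<p<\infty$, $\sigma_p<\sigma<p$, and $0<\varepsilon<1$. There is $K=K(p,\sigma,\varepsilon)$ such that, for every $m$-accretive operator $A$ in a real $L^p$ space with $0\in A0$,*
$$\|x-J_1x\|\le\varepsilon+K\left(\frac{\|x\|-\|J_rx\|}{r^\sigma}\right)^{1/(p\sigma)}\quad\text{whenever }\|x\|\le1,\ 0<r\le\tfrac12.\tag{21}$$

*Proof.* Put
$$d=\|x\|-\|J_rx\|\in[0,1],\qquad h=x-J_rx,\qquad Q=h^2(|x|+|h|)^{p-2}.$$
Accretivity gives $\int h\varphi(J_rx)\ge0$. By (11),
$$p\int h\varphi(J_rx)+c_p\int Q\le\|x\|^p-\|J_rx\|^p\le pd.$$
Together with (10), this yields
$$\|h\|^p\le\int Q\le Kd,\qquad\int h\varphi(x)\le Kd.\tag{22}$$
If $d=0$, then $x$ is a zero of $A$ and (21) holds. Otherwise, use the graph with the integer $N\ge1$ for which $t_N<d^{1/p}\le t_{N-1}$.

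Put $q=J_1(\vartheta x)-\vartheta x$ and $y=\vartheta x+(1-r)q$. The point $y$ is a convex combination of $\vartheta x$ and $J_1(\vartheta x)$, so $\|y\|\le1$. Since $-q\in A(J_1(\vartheta x))$, we have $J_ry=J_1(\vartheta x)$. Thus the accretive, 2-Lipschitz mapping $S=I-J_r$ satisfies
$$S0=0,\qquad Sx=h,\qquad Sy=-rq.$$

Let $R=\max\{|x|,|y|\}\in L^p$, so that $\|R\|\le2$. For each vertex $v$, define pointwise
$$Z_v(\cdot)=u_{x(\cdot),y(\cdot)}(v).$$
This function is measurable, and $|Z_v|\le R$. For every edge, accretivity gives
$$\int(SZ_v-SZ_{v'})\varphi(Z_v-Z_{v'})\ge0.$$
Multiply by $c_{vv'}$, sum over the edges, and group the terms by vertices. Rearrangement is justified by (15) and the bound $\int|SZ_v||Z_v-Z_{v'}|^{p-1}\le2^p\|R\|^p$.

Vertices outside $V_0\cup V_1\cup\{v^*\}$ contribute nothing, because $\mathcal Lu_{a,b}$ vanishes there. Moreover, $Z_v=0$ on $V_0$, $Z_v=x$ on $V_1$, and $Z_{v^*}=y$. We obtain
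$$r\int q\,\Psi(x,y)\le\int h\,\Phi(x,y).\tag{23}$$

Since $y-\vartheta x=(1-r)q$ and $r\le1/2$, (18) shows that the left side is at least $K^{-1}r\|q\|^p$. By (17), (19), and (22), the right side is at most
$$K\Big(t_N^{-\nu}d+\int|h||x|^\theta R^\nu+t_N^\theta\int|h|R^{p-1}\Big).$$
Because $\sigma>2$ and $\theta+1=p/\sigma$, we have pointwise
$$|h||x|^\theta\le|h|^{2/\sigma}(|x|+|h|)^{\theta+1-2/\sigma}=Q^{1/\sigma}.$$
Also $1/\sigma+\nu/p=1$. Hölder's inequality, (22), and the choice of $N$ now give
$$r\|q\|^p\le K\big(t_N^{-\nu}d+d^{1/\sigma}+t_N^\theta d^{1/p}\big)\le Kd^{1/\sigma}.$$
Finally, $\|x-J_1x\|\le2(1-\vartheta)\|x\|+\|q\|\le\varepsilon+\|q\|$, which proves (21). ∎

The passage from this inequality to convergence is a subsequence argument of a familiar kind; compare [2, 4].

**Proposition 8.** *Assume (H), (C), and the following property.*

**(R)** *If $\{z_j\}$ is bounded, $n_j\to\infty$, and $\|z_j-x^*\|-\|J_{r_{n_j}}z_j-x^*\|=O(\beta_{n_j})$, then $z_j-J_1z_j\to0$.*

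*Then each of (2), (3), and (4) converges strongly to $x^*$.*

*Proof.* By Lemma 1, the right side of each scheme is a contraction in $x_n$. In particular, (2) is well defined. Let $x_n'$ mean $x_n$ for (2) and $x_{n+1}$ for (3) and (4). Put
$$a_n=\|x_n-x^*\|,\qquad a_n'=\|x_n'-x^*\|,\qquad D_n=a_n-\|T_nx_n-x^*\|\ge0,$$
$$v_n=x_n'-x^*-\beta_n(f(x^*)-x^*).$$
Each of $T_nx_n$, $y_n$, and $T_ny_n$ lies within distance $a_n-(1-\overline\alpha)D_n$ of $x^*$. Hence
$$\|v_n\|\le(1-(1-\rho)\beta_n)a_n-(1-\beta_n)(1-\overline\alpha)D_n+\lambda_n\|Fx^*\|.\tag{24}$$
The definition of $v_n$ also gives
$$a_n'\le\|v_n\|+\beta_n\|f(x^*)-x^*\|,\qquad(a_n')^2\le\|v_n\|a_n'+\beta_n\Lambda(x_n').\tag{25}$$
Since $\lambda_n/\beta_n$ is bounded, it follows that $\{a_n\}$ is bounded.

Consider a subsequence on which $D_n=O(\beta_n)$, and put $z_n=J_{r_n}x_n\in C$. Both gaps in
$$\|Gz_n-x^*\|\le\|z_n-x^*\|\le a_n$$
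are then $O(\beta_n)$. Lemma 2 and (R) show that $x_n-z_n$, $z_n-Gz_n$, and $z_n-J_1z_n$ tend to zero. The schemes then give $x_n'-z_n\to0$. By Lemma 3,
$$\limsup\Lambda(x_n')\le0\quad\text{along this subsequence.}\tag{26}$$

For (2), we have $a_n'=a_n$. Thus (24) and (25) give $D_n=O(\beta_n)$ and $(1-\rho)a_n^2\le\Lambda(x_n)+o(1)$. By (26), $a_n\to0$.

For (3) and (4), fix $\varepsilon>0$. We claim that, for all large $n$,
$$a_{n+1}\le\max\{\varepsilon,(1-\tfrac12(1-\rho)\beta_n)a_n\}.\tag{27}$$
Suppose that this fails along a subsequence. There, (24) and the first inequality in (25) give $D_n=O(\beta_n)$. Divide the second inequality in (25) by $a_{n+1}>\varepsilon$ and use (26) to get
$$a_{n+1}\le(1-(1-\rho)\beta_n)a_n+o(\beta_n).$$
Together with the failure of (27), this forces $a_n\to0$ along the subsequence, and then $a_{n+1}\to0$. This contradicts $a_{n+1}>\varepsilon$. So (27) holds, and $\sum\beta_n=\infty$ yields $\limsup a_n\le\varepsilon$. ∎

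**Theorem 9.** *Let $X$ be a real $L^p$ space, $2<p<\infty$. Assume (H), (C), and (5) for some $\sigma>\sigma_p$. Then each of (2), (3), and (4) converges strongly to $x^*$.*

*Proof.* Decreasing $\sigma$, we may assume $\sigma<p$. We verify (R). For indices with $r_{n_j}>1/2$, it follows from Lemma 2.

For the other indices, choose $R_0>\sup\|z_j-x^*\|$. Apply Theorem 7 to the operator $z\mapsto R_0^{-1}A(x^*+R_0z)$ at the points $(z_j-x^*)/R_0$. By (5), the quotient in (21) tends to zero. Hence $\limsup\|z_j-J_1z_j\|\le R_0\varepsilon$ for every $\varepsilon\in(0,1)$. ∎

We turn to the examples. As in the Hilbert space example of [4], the contraction is constant and each resolvent step is followed by a return to a line. The operator used there is linear, whereas ours are nonlinear.

**Lemma 10.** *Assume (H) and (C). If $f\equiv e$ and $\|T_ne-e\|=o(\beta_n)$, then each of (2), (3), and (4) converges strongly to $e$.*

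*Proof.* The right side of each scheme is a $(1-\beta_n)$-Lipschitz function of $x_n$. It moves $e$ by at most $2\|T_ne-e\|+\lambda_n\|Fe\|=o(\beta_n)$. Thus
$$\|x_n'-e\|\le(1-\beta_n)\|x_n-e\|+o(\beta_n).$$
The conclusion is immediate for (2). For (3) and (4), it follows by iteration, since $\sum\beta_n=\infty$. ∎

All our planar examples use the data
$$\begin{gathered}C=\{(s,t):t\ge0\},\qquad\Pi_C(s,t)=(s,t^+),\qquad B_1=B_2\equiv(0,1),\\\mu_1=\mu_2=1,\qquad F=I,\qquad f\equiv e=(1,0).\end{gathered}\tag{28}$$
In each norm below, the second coordinate of $J(s,t)$ is nonnegative for $t\ge0$. So $\Pi_C$ is sunny and nonexpansive by Lemma 1(i). Constant mappings are inverse strongly accretive with every constant, and $F=I$ satisfies (H). On $C$ we have $G(s,t)=(s,(t-2)^+)$.

**Theorem 11.** *Let $X$ be a real $L^p$ space of dimension at least two, $2<p<\infty$, and let $0<\sigma<\sigma_p$. There are data satisfying (H) with the following property. Whenever (C) holds and $r_n^\sigma=O(\beta_n)$, each of (2), (3), and (4) converges strongly to a point that is not a zero of $A$. For (3) and (4), this holds for every starting point.*

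*Proof.* First let $X=\ell_p^2$. Choose $\sigma'$ with $\max\{1,\sigma\}<\sigma'<\sigma_p$, and define $\theta,\nu$ by (8) with $\sigma'$ in place of $\sigma$. Since $\theta/\nu>M^2$, there is $\ell>p$ such that
$$M':=\frac{(\ell-p+1)\theta}{\ell\nu M}\ge M.$$
Put $L=\ell M/\theta$ and $c=\ell L^{p-2}/\nu$. Define
$$A(s,t)=\begin{cases}\big\{\big(c\,(s^+)^{\ell-p+1}t^\nu,\ -(s^+)^\ell t^{-\theta}\big)\big\},&t>0,\\\{0\}\times(-\infty,0],&t=0,\ s\le0,\\\emptyset,&\text{otherwise.}\end{cases}\tag{29}$$

Let us show that $A$ is accretive. On $\{t>0\}$ it is of class $C^1$, and its derivative vanishes where $s\le0$. At a point with $s,t>0$, write an arbitrary vector as $w=(sa,Ltb)$. Differentiating and using $\theta+\nu=p-1$, we get
$$\big\langle A'(s,t)w,(\varphi(sa),\varphi(Ltb))\big\rangle=\ell L^{p-1}s^\ell t^\nu\big(M'|a|^p+b\varphi(a)-a\varphi(b)+M|b|^p\big).$$
This is nonnegative by (9). Integration along segments proves accretivity on $\{t>0\}$.

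For $s\le0$, letting $t\downarrow0$ shows that accretivity persists when the value $(0,0)$ is assigned at $(s,0)$. Replacing that value by $(0,-b)$, $b\ge0$, adds a nonnegative multiple of $b\varphi(t')\ge0$ to the pairing with any point $(s',t')\in C$. Thus $A$ is accretive.

Next we solve $(y_1,y_2)\in(I+rA)(s,t)$. If $y_1\le0$, take $(s,t)=(y_1,y_2^+)$. If $y_1>0$, then for each $t>0$ the equation
$$s+rcs^{\ell-p+1}t^\nu=y_1$$
has a unique solution $s(t)\in(0,y_1)$. This solution is continuous in $t$ and tends to $y_1$ as $t\downarrow0$. The function $t-rs(t)^\ell t^{-\theta}$ therefore tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$, so it takes the value $y_2$. Hence $A$ is $m$-accretive.

With the data (28), we have $\overline{D(A)}=C$ and $\Delta=(-\infty,0]\times\{0\}$. So (H) holds, and $e\notin A^{-1}(0)$. Write $J_re=(s,t)$ for $0<r\le1$. Then $t^{1+\theta}=rs^\ell\le r$, so $GJ_re=(s,0)$ and
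$$\|GJ_re-e\|=1-s\le crt^\nu\le cr^{1+\nu/(1+\theta)}=cr^{\sigma'}.\tag{30}$$
If $r_n^\sigma=O(\beta_n)$, then $r_n\to0$ and $r_n^{\sigma'}=o(\beta_n)$. Lemma 10 gives convergence to $e$.

For general $X$, choose disjointly supported unit vectors $e_1,e_2$, and identify their span $Y$ with $\ell_p^2$. The projection $Px=\sum_i\langle x,Je_i\rangle e_i$ satisfies $\langle x,Jy\rangle=\langle Px,Jy\rangle$ for $y\in Y$. Consequently, $z\mapsto Az+\ker P$, with domain $D(A)\subset Y$, is $m$-accretive in $X$ and has resolvent $J_rP$. By Lemma 1(i), $\Pi_CP$ is a sunny nonexpansive retraction of $X$ onto $C$. The mapping $G$, the set $\Delta$, and estimate (30) are unchanged. ∎

**Corollary 12.** *Every real $L^p$ space of dimension at least two, $2<p<\infty$, has critical exponent $\sigma_p$.*

*In such a space, let $\beta_n=(n+1)^{-a}$ and $r_n=(n+1)^{-b}$, with $0<a\le1$ and $b>0$, and let the other parameters satisfy (C). If $b<a/\sigma_p$, all three schemes converge strongly to $x^*$ for all data satisfying (H). If $b>a/\sigma_p$, all three converge to a point outside $\Delta$ for some such data.*

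*Proof.* Theorem 9 shows that every $\sigma>\sigma_p$ is admissible. If $\sigma<\sigma''<\sigma_p$, then $r_n=\beta_n^{1/\sigma''}$ satisfies (5), and Theorem 11 applies with exponent $\sigma''$. So $\sigma$ is not admissible. For the power sequences, apply Theorem 9 with $\sigma_p<\sigma<a/b$, or Theorem 11 with $\sigma=a/b$. ∎

Other spaces covered by Theorem CW behave worse. The reason is that their unit circles can be very flat on just one side of a point.

**Lemma 13.** *Let $X=\mathbb R^2$ have a uniformly convex and 2-uniformly smooth norm that is Euclidean on $\{st\le0\}$. Write $J=(j_1,j_2)$, and suppose that $j_1,j_2\ge0$ on the first quadrant. Suppose also that $\chi:(0,\frac12]\to(0,1]$ is nondecreasing and*
$$s\,j_2(s,t)\le\chi(h)\,t\,j_1(s,t)\quad\text{whenever }0\le t\le hs,\ 0<h\le\tfrac12.\tag{31}$$
*Then, for each $\eta\in(0,1)$, there is an operator $A$ satisfying (H) with the data (28), such that $e\notin A^{-1}(0)$ and*
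$$\|GJ_re-e\|\le r^2\chi(r^\eta)\quad\text{whenever }0<r^\eta\le\tfrac12.$$

*Proof.* For $0<h\le1/2$, put $H_h(s,t)=(\chi(h)t,\ t/h-s)$. We claim that this linear mapping is accretive. If $st\le0$, then $J(s,t)=(s,t)$, and the pairing is $(\chi(h)-1)st+t^2/h\ge0$. In the first quadrant, the pairing is
$$\chi(h)tj_1+(t/h-s)j_2.$$
It is nonnegative termwise if $t\ge hs$, and by (31) otherwise. The third quadrant follows by symmetry.

Put $h(y)=\min\{1/2,y^\eta\}$ and
$$g_1(t)=\int_0^t\chi(h(y))\,dy,\qquad g_2(t)=\int_0^t\frac{dy}{h(y)},\qquad A_0(s,t)=(g_1(t),g_2(t)-s).$$
If $z,z'\in C$ have different second coordinates, then $A_0z-A_0z'$ is an average of vectors $H_h(z-z')$. If they have the same second coordinate, then $\langle A_0z-A_0z',J(z-z')\rangle=0$. So $A_0$ is accretive on $C$.

Define $A=A_0$ for $t>0$ and $A=A_0+\{0\}\times(-\infty,0]$ for $t=0$. Since $j_2\ge0$ on $C$, this operator is accretive. The inclusion $(y_1,y_2)\in(I+rA)(s,t)$ is solved by
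$$t+rg_2(t)+r^2g_1(t)=(y_2+ry_1)^+,\qquad s=y_1-rg_1(t).$$
Thus $A$ is $m$-accretive. Clearly $0\in\Delta$ and $0\notin Ae$. For $(y_1,y_2)=e$, we get $t\le r$ and $1-s\le rg_1(r)\le r^2\chi(r^\eta)$. ∎

Recall that the Day–James plane $\ell_p$-$\ell_2$ carries the $\ell_p$ norm on $\{st\ge0\}$ and the Euclidean norm on $\{st\le0\}$.

**Theorem 14.** (i) *For $2<p<\infty$, the plane $\ell_p$-$\ell_2$ is $p$-uniformly convex and 2-uniformly smooth, and its critical exponent is $p$.*

(ii) *Let the parameters satisfy (C), with $r_n\to0$. There are a uniformly convex and 2-uniformly smooth plane and data satisfying (H) for which each of (2), (3), and (4) converges to a point that is not a zero of $A$.*

*Proof.* (i) The two norms have the same values and gradients on the axes, away from the origin. On each closed quadrant, $J$ is Lipschitz continuous, and the gradient $g$ of $\|\cdot\|^p$ satisfies
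$$\langle z-w,g(z)-g(w)\rangle\ge c\|z-w\|^p.$$
The axes cut a segment into at most three pieces, so both properties hold on the whole plane, with other constants. The first gives 2-uniform smoothness. Integrating the second gives $p$-uniform convexity in the form
$$\|z\|^p\ge\|w\|^p+\langle z-w,g(w)\rangle+c'\|z-w\|^p.$$

In the situation of (R), take $z=z_j-x^*$ and $w=J_{r_{n_j}}z_j-x^*$. The middle term is nonnegative by accretivity, so $\|z_j-J_{r_{n_j}}z_j\|^p=O(\beta_{n_j})$. If (5) holds with $\sigma=p$, then (7) gives (R). By Proposition 8, $p$ is admissible.

On the other hand, (31) holds with $\chi(h)=h^{p-2}$. Given $\sigma<p$, choose $\sigma''$ and $\eta\in(0,1)$ with $\sigma<\sigma''<2+\eta(p-2)$. The choice $r_n=\beta_n^{1/\sigma''}$ satisfies (5), and Lemmas 13 and 10 show that $\sigma$ is not admissible.

(ii) For $0<h\le1$, put
$$\psi(h)=\min\big(\{1\}\cup\{\beta_n:r_n\ge h^2\}\big).$$
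This function is nondecreasing, and it is positive because $r_n\to0$. Define
$$\chi(h)=\int_0^h\psi(y)\,dy+c\,(h-\tfrac12)^+,\qquad\Theta(t)=\int_0^t2h\chi(h)\,dh,$$
with $c>0$ chosen so that $\Theta(1)=1$. Then $\chi$ is Lipschitz continuous and $\Theta$ is strictly convex.

Take as unit circle the curve given by $s^2+\Theta(|t|)=1$ for $st\ge0$ and by $s^2+t^2=1$ for $st\le0$. Its four arcs are strictly convex and have matching tangents on the axes. It therefore defines a smooth, uniformly convex norm. On the arc in the first quadrant,
$$J(s,t)=\frac{(s,\ t\chi(t))}{s^2+t^2\chi(t)}.$$
Thus $J$ is Lipschitz continuous on the unit circle, and hence on the plane by homogeneity. The same formula gives (31), because $t\le hs$ implies $t\le h$ on this arc.

Apply Lemma 13 with $\eta=1/2$. For large $n$,
$$\|T_ne-e\|\le r_n^2\chi(\sqrt{r_n})\le r_n^2\psi(\sqrt{r_n})\le r_n^2\beta_n=o(\beta_n).$$
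Lemma 10 completes the proof. ∎

**Remark 15.** These results compare with Theorems CW and S as follows.

(i) In $L^p$, Theorem 9 replaces $\inf r_n>0$ by (5) with any $\sigma>\sigma_p$, and needs no bounded variation condition. Over the whole class of spaces in Theorem CW, Theorem 14(ii) shows that no sequence $r_n\to0$ can be allowed, however slowly it decreases.

(ii) Elementary maximization in (12) gives $M_3^2=(2\sqrt3-3)/9$, $M_4^2=1/8$, and $M_6^2=1/4$. Hence
$$\sigma_3=1+\sqrt3,\qquad\sigma_4=\sigma_6=3.$$
The exponent $2$ of Theorem S is insufficient in every $L^p$ of dimension at least two with $p>2$. Nevertheless, $\sigma_p$ tends to $2$ both as $p\downarrow2$ and as $p\to\infty$.

(iii) Take $\beta_n=(n+1)^{-2/3}$, as in [1, Remark 19], and $r_n=(n+1)^{-b}$. The threshold for $b$ is $2/9$ in $L^4$ and $1/6$ in $\ell_4$-$\ell_2$, although both spaces are 4-uniformly convex and 2-uniformly smooth. For the Hilbert space scheme of Theorem S it is $1/3$.

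(iv) Estimate (30) also shows that (21) fails for small $\varepsilon$ when $\sigma<\sigma_p$. We have not decided whether $\sigma_p$ itself is admissible.

(v) Comparing energies on weighted graphs is a familiar device in Lipschitz extension theory; see Ball [9]. The comparison principle in Lemma 5 is also standard. What is specific to the present argument is the choice of graph and the estimate (19), which together recover the constant of the example (29).
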